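# Sieve estimation for a semimartingale regression model with many covariates and arbitrarily slow mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares sieve estimator of McKeague (1986) for Aalen's semimartingale regression model is studied when the covariates of the $n$ subjects are strongly mixing at an arbitrarily slow rate. The covariates have bounded second moments and satisfy a small-ball condition, their number may be as large as $n^{1-\varepsilon}$, and the summed martingale noise has variance $O(n)$. For every sieve of dimension $D_n\le n$, the squared $L^2$ error is $O_P(b_n^2+D_n/n)$, where $b_n$ is the approximation error. This order is exact for independent Wiener noises that are independent of the covariates. If, in addition, the covariates are identically distributed and their number is fixed, then the small-ball condition and $D_n=o(n)$ are necessary and sufficient for consistency in every orthonormal basis.

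*Key words and phrases.* Method of sieves, semimartingales, Aalen model, strong mixing, small-ball condition, smallest eigenvalue.

## 1. Introduction

In the regression model of Aalen (1980), the state of subject $i$ evolves according to

$$X_i(t)=X_i(0)+\int_0^t Y_i(s)'\alpha(s)\,ds+M_i(t),\qquad t\in[0,1],\ i=1,\dots,n. \tag{1.1}$$

Here $Y_i$ is an observed $p$-vector of covariate processes, $M_i$ is a square integrable martingale and $\alpha$ is an unknown function. Extending work of Nguyen and Pham (1982), McKeague (1986) estimated each component of $\alpha$ from the first $d_n$ terms of an arbitrary orthonormal basis. He proved $L^2$ consistency when $d_n\uparrow\infty$ and $d_n=o(n)$. His theorem requires fixed $p$, stationary subjects, bounded fourth moments, normalized cross moments of the covariates below $1/(p-1)$, and $\varphi$-mixing with $\sum\varphi^{1/2}(m)<\infty$.

Later work gives rates under independence or quantified dependence. Comte and Genon-Catalot (2024) obtain risk bounds and a data-driven choice of dimension in the diffusion case of (1.1), for iid paths and fixed $p$. In a related diffusion model, Comte and Marie (2023) allow correlated Brownian motions, with a sparse correlation matrix and a dimension of order at most $(n/\log n)^{1/2}$. For series regression, Chen and Christensen (2015, Lemma 2.2) control the Gram matrix under $\beta$-mixing. They need a block length $q$ with $n\beta(q)/q\to0$ and $\zeta^2q\log D_n=o(n)$, where $\zeta$ is a supremum norm of the basis. The matrix Bernstein inequality of Banna, Merlevède and Youssef (2016) assumes geometric $\beta$-mixing. For independent vectors, lower bounds on a Gram matrix are known to need very little integrability; see Koltchinskii and Mendelson (2015), whose small-ball viewpoint we adopt, and Oliveira (2016).

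We keep McKeague's estimator and the arbitrary basis. The covariates need only bounded second moments, a small-ball condition and strong mixing with no rate. They need not be stationary, and $p$ may grow like $n^{1-\varepsilon}$. If the summed noise has variance $O(n)$, the squared error is $O_P(b_n^2+D_n/n)$, as for independent subjects. The noise condition needs no mixing when the martingales are orthogonal. With Wiener noise independent of the covariates the order is exact, and for fixed $p$ and identically distributed covariates we obtain a necessary and sufficient condition for consistency in all bases.

The main difficulty is to bound the Gram matrix from below. Its summands can have norm of order $p$, and strong mixing without a rate gives neither a usable coupling nor a union bound. We instead follow two convex functions of the matrix through successive doublings of the sample. Results are stated in Section 2, examples and counterexamples occupy Section 3, and Section 4 gives the proofs.

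## 2. Estimation of $\alpha$

Each $M_i$ is a square integrable martingale, and $Y_i$ is predictable, with respect to a filtration $(\mathscr F_{it})$ satisfying the usual conditions. The subjects, $p$ and $\alpha$ may depend on $n$, but the constants in the assumptions may not. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $H=L^2([0,1];\mathbb R^p)$, and put

$$\langle f,g\rangle_n=\frac1n\sum_{i=1}^n\int_0^1 (f'Y_i)(g'Y_i)\,dt,\qquad \|f\|_n^2=\langle f,f\rangle_n .$$

A *sieve* is a sequence of nonrandom subspaces $V_n\subset H$. Let $f_1,\dots,f_{D_n}$ be an orthonormal basis of $V_n$, and let $b_n=\inf_{v\in V_n}\|\alpha-v\|$. The estimator is

$$\hat\alpha_n=\sum_r(A_n^{-}B_n)_rf_r,\qquad (A_n)_{rs}=\langle f_r,f_s\rangle_n,\qquad (B_n)_r=\frac1n\sum_i\int_0^1f_r'Y_i\,dX_i, \tag{2.1}$$

where $A_n^-$ is a generalized inverse. McKeague's estimator corresponds to a *product sieve*, in which the $j$th component lies in the span of the first $d_n$ members of a complete orthonormal sequence $(\phi_{jr})_{r\ge1}$. Then $D_n=pd_n$. We call a sieve *consistent* if $P(A_n\text{ is invertible})\to1$ and $\|\hat\alpha_n-\alpha\|\to_p0$. McKeague proves both properties.

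**THEOREM 2.1.** *Assume (B1)–(B5) below. For any sieve with $D_n\le n$, the event $\Omega_n=\{\lambda_{\min}(A_n)\ge\kappa/2\}$ has probability tending to one, and*

$$E\big[\|\hat\alpha_n-\alpha\|^2;\Omega_n\big]\le\Big(1+\frac{4K}{\kappa}\Big)b_n^2+\frac{8\sigma^2}{\kappa^2}\,\frac{D_n}{n}. \tag{2.2}$$

*The convergence of $P(\Omega_n)$ is uniform over sieves. In particular, $\|\hat\alpha_n-\alpha\|^2=O_P(b_n^2+D_n/n)$, and the sieve is consistent if $b_n\to0$ and $D_n=o(n)$.*

**ASSUMPTIONS.** These are required for all large $n$.

**(B1)** $\alpha\in H$, and $p\le n^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$.

**(B2)** $E(u'Y_i(t))^2\le K$ for every $i$, almost every $t$ and every unit vector $u$.

**(B3)** For some $\kappa>0$, almost every $t$ and every unit vector $u$,
$$\frac1n\sum_{i=1}^nE\min\{(u'Y_i(t))^2,1\}\ge\kappa .$$

**(B4)** For each $f\in H$, $E\int_0^1(f'Y_i)^2d\langle M_i\rangle<\infty$ for every $i$, and
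$$E\Big(\sum_{i=1}^n\int_0^1f'Y_i\,dM_i\Big)^2\le n\sigma^2\|f\|^2 .$$

**(B5)** Regard the $Y_i$ as random elements of $H$. There is a sequence $a(m)\to0$ such that
$$|P(F\cap G)-P(F)P(G)|\le a(m)$$
for all $j$, all $F\in\sigma(Y_1,\dots,Y_j)$ and all $G\in\sigma(Y_{j+m},\dots,Y_n)$.

The next result gives simple conditions for (B4).

**PROPOSITION 2.2.** *Suppose that*

$$E\int_0^1(f'Y_i)^2\,d\langle M_i\rangle\le s^2\|f\|^2\qquad\text{for all } i \text{ and all } f\in H. \tag{2.3}$$

*Then (B4) holds in either of the following cases.*

(a) *The subjects share one filtration and the $M_i$ are orthogonal martingales.*

(b) *The maximal correlation between $\bigvee_{i\le j}\mathscr F_{i1}$ and $\bigvee_{i\ge j+m}\mathscr F_{i1}$ is at most $\rho(m)$ for all $j$, where $\sum_k\rho(2^k)<\infty$.*

Under uniform integrability, the risk in the natural norm has leading constant one. Put $\|f\|_*^2=E\|f\|_n^2$, and let $\xi$ be the vector with entries $\xi_r=n^{-1}\sum_i\int_0^1f_r'Y_i\,dM_i$.

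**THEOREM 2.3.** *In the setting of Theorem 2.1, suppose that the variables $(u'Y_i(t))^2$ are uniformly integrable over $n$, $i$, $t$ and unit vectors $u$. Then there are events $\Omega_n'$ with $P(\Omega'_n)\to1$ such that*

$$E\big[\|\hat\alpha_n-\alpha\|_*^2;\Omega_n'\big]\le(1+o(1))\Big\{\inf_{v\in V_n}\|\alpha-v\|_*^2+E\,\xi'(EA_n)^{-1}\xi\Big\}.$$

When the covariates are nonrandom, the expression in braces is the exact risk.

For the converse, say that the model has *Wiener noise* if the $M_i$ are independent standard Wiener processes, independent of the covariates. In that case (B2) implies (B4).

**THEOREM 2.4.** *Assume Wiener noise, $\alpha\in H$ and (B2).*

(a) *For every sieve and every $n$,*
$$P\Big(A_n\text{ is singular, or }\ \|\hat\alpha_n-\alpha\|^2\ge b_n^2+\frac{D_n}{4Kn}\Big)\ge\frac1{24}.$$

(b) *Let $p$ and $\alpha$ be fixed, let $Y_1,Y_2,\dots$ be identically distributed and satisfy (B5), and let $d_n\uparrow\infty$. The product sieve is consistent for every choice of the bases if and only if $d_n=o(n)$ and (B3) holds.*

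**REMARKS.**

(i) Theorem 2.1 contains McKeague's theorem for a stationary sequence of subjects. His (A2) gives (B2) and uniform integrability. By Gershgorin's theorem, his (A3) and (A4) bound the least eigenvalue of $EY_1(t)Y_1(t)'$ away from zero. Together with uniform integrability this gives (B3), since $\min(z,1)\ge R^{-1}\min(z,R)$ for $R\ge1$. His (A5) gives (2.3). Finally, his (A6) gives (B5) and case (b) of Proposition 2.2, since one may take $a=\varphi$ and $\rho=2\varphi^{1/2}$. Thus Theorem 2.3 also holds under his assumptions.

(ii) Centered Gaussian covariates with covariance matrix $(2^{-|j-k|})$ satisfy (B2) and (B3) uniformly in $p$. They violate McKeague's (A4) for every $p\ge3$.

(iii) For a product sieve with $b_n^2=O(pd_n^{-2s})$, the choice $d_n\asymp n^{1/(2s+1)}$ gives squared error $O_P(pn^{-2s/(2s+1)})$, provided $pd_n\le n$. The mixing rate does not enter.

(iv) Inequality (2.2) remains true if $\sigma^2=\sigma_n^2$ depends on $n$, and this term cannot be improved in order. Take $p=1$, $Y_i\equiv1$ and jointly Gaussian Wiener processes with $EM_i(s)M_j(t)=c_{ij}\min(s,t)$. The best constant in (B4) is $\sigma_n^2=n^{-1}\sum_{i,j}c_{ij}$, and the squared error is distributed as $b_n^2+n^{-1}\sigma_n^2\chi^2_{D_n}$.

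(v) Theorem 2.4 concerns the estimator (2.1), and does not exclude consistency of other estimators under weaker conditions. We do not treat data-driven sieves, or the range $p=n^{1-o(1)}$.

## 3. Examples

**3.1. Diffusion processes.** Fix $p$ and let

$$dX_i=\sum_{j=1}^p\alpha_j(t)g_j(X_i)\,dt+v(t,X_i)\,dW_i,\qquad X_i(0)=\eta_i .$$

Assume that $\alpha$ is bounded, the $g_j$ are Lipschitz, and $v$ is bounded and uniformly Lipschitz in the state. Let the $W_i$ be independent Wiener processes, independent of a stationary strongly mixing sequence $(\eta_i)$ with $E\eta_1^2<\infty$.

Then $E\sup_tX_1^2(t)<\infty$, which gives (B2), uniform integrability and (2.3). The martingales are orthogonal, so (B4) holds. Since $X_i$ is a function of $(\eta_i,W_i)$, (B5) holds. If the variables $g_j(X_1(t))$, $j\le p$, are linearly independent in $L^2(P)$ for each $t\in[0,1]$, then (B3) follows by continuity and compactness. No fourth moment and no mixing rate is needed.

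**3.2. Point processes.** Let $X_i$ be counting processes without common jumps, with intensities $\lambda_i=Y_i'\alpha$ in a common filtration. Their martingales are orthogonal and $d\langle M_i\rangle=\lambda_i\,dt$. Hence (B4) holds if $E[(u'Y_i(t))^2\lambda_i(t)]$ is uniformly bounded over $i$, $t$ and unit vectors $u$. This follows from (B2) when the intensities are bounded.

**3.3. Censoring.** Stop subject $i$ at a stopping time $\tau_i$ and replace $Y_i(t)$ by $1(t\le\tau_i)Y_i(t)$. This preserves (B2), (2.3) and orthogonality. If $(\tau_i)$ is stationary, strongly mixing and independent of the uncensored subjects, (B5) is preserved as well. So is (B3) when $P(\tau_1\ge1)>0$, which is McKeague's condition.

If instead $P(\tau_1\ge1)=0$, then (B3) fails near $t=1$. In the setting of Theorem 2.4(b), some basis is then inconsistent however slowly $d_n$ grows.

**3.4. Second moments cannot be replaced by lower moments.** Take $p=1$ and $M_i=0$. Let $Z_i\ge1$ be iid with any law such that $EZ_1^2=\infty$. Put $Y_i=Z_i$ on $[0,\frac12]$ and $Y_i=1$ on $(\frac12,1]$. Then (B3)–(B5) hold, and $L_n=n^{-1}\sum Z_i^2\to\infty$ a.s.

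Let $(e_k)$ and $(\tilde e_k)$ be orthonormal bases on the two half intervals. With $s_k=2^{-k}$ and $c_k=(1-s_k^2)^{1/2}$, set

$$\phi_{2k-1}=s_ke_k+c_k\tilde e_k,\qquad \phi_{2k}=c_ke_k-s_k\tilde e_k,\qquad \alpha=\sum_ks_ke_k .$$

Take $d_n=2k-1$, where $k=k_n\uparrow\infty$ so slowly that $k_n=o(n)$ and $P(L_ns_k^2\ge1)\to1$. The coefficient of $\phi_{2k-1}$ in $\hat\alpha_n$ is $L_ns_k^2/(L_ns_k^2+c_k^2)$, which is at least $\frac12$ with probability tending to one. Its coefficient in $\alpha$ is $s_k^2\to0$. The sieve is therefore inconsistent.

**3.5. Strong mixing cannot be replaced by ergodicity.** Take $p=1$, Wiener noise, the Haar basis and any $d_n\uparrow\infty$. Choose integers $N_k\ge1$ such that $n\le N_k$ whenever $d_n<2^{k+1}$.

For $k\ge2$, let $(J_{ik})_{i\ge1}$ be independent stationary Markov chains on the dyadic intervals of length $2^{-k}$. At each step the $k$th chain is redrawn uniformly with probability $1/(kN_k)$, and otherwise stays where it is. Put

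$$Y_i(t)=\prod_{k:\,t\in J_{ik}}N_k^{-1}.$$

A product of mixing shifts is mixing in the sense of ergodic theory, so $(Y_i)$ is stationary and ergodic. Also $0<Y_i\le1$ a.e., and $P(Y_i(t)=1)\ge\frac12$. Thus (B1)–(B4) hold for any $\alpha\in H$.

Suppose $2^k\le d_n<2^{k+1}$ with $k\ge2$. With probability at least $1-1/k$ we have $J_{1k}=\dots=J_{nk}$. The normalized indicator of this interval belongs to $V_n$, so $\lambda_{\min}(nA_n)\le n/N_k^2\le1$ on that event. By Lemma 4.5, the sieve is inconsistent.

## 4. Proofs

Theorems 2.1 and 2.3 rest on the following lower bound for the empirical norm. For $R>0$ define

$$\Gamma_R(f)=\frac1n\sum_{i=1}^nE\int_0^1\min\{(f'Y_i)^2,\,R|f|^2\}\,dt .$$

**LEMMA 4.1.** *Assume (B1), (B2), (B5) and $\dim V_n\le n+1$. For every $R>0$,*

$$E\sup_{f\in V_n,\ \|f\|=1}\big(\Gamma_R(f)-\|f\|_n^2\big)^+\le\delta_n,$$

*where $\delta_n\to0$ depends only on $n$, $R$, $K$, $\varepsilon$ and $a(\cdot)$.*

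Its proof uses three lemmas. The first is a covariance inequality of the kind obtained by Dehling and Philipp (1982).

**LEMMA 4.2.** *Let $U$ and $V$ take values in a separable real Hilbert space and have norms at most $c$. If $|P(F\cap G)-P(F)P(G)|\le a$ for all $F\in\sigma(U)$ and $G\in\sigma(V)$, then*

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le8ac^2 .$$

**PROOF.** By approximation, we may assume that $U$ and $V$ take finitely many values, on atoms $F_i$ and $G_j$. Put $c_{ij}=P(F_i\cap G_j)-P(F_i)P(G_j)$. For all signs $s_i,t_j$ we have $|\sum c_{ij}s_it_j|\le4a$. Grothendieck's inequality says that replacing $s_it_j$ by inner products of vectors in the unit ball increases this bound by a factor of at most $K_G<2$. □

A finite sequence is said to have *dependence at most $a$* if, at every cut, the $\sigma$-fields generated by the terms before and after the cut satisfy the hypothesis of Lemma 4.2.

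A sequence of $2^q$ matrices is divided dyadically into blocks, those of *level* $j$ having $2^j$ consecutive terms. For a function $\Phi$, let $\Phi^{(j)}$ be the mean of $E\Phi(S)$ as $S$ runs through the averages of the blocks of level $j$. If $\Phi$ is convex, $\Phi^{(j)}$ is nonincreasing in $j$.

For a positive semidefinite matrix $S$ and $\mu>0$, put $T_\mu(S)=\mu S(S+\mu I)^{-1}$. Then $0\le T_\mu(S)\le S$ and $T_\mu(S)\le\mu I$. The next lemma shows that little is lost by capping a long block average in this way, even when its terms are large.

**LEMMA 4.3.** *Let $\ell=2^{h+k}$, where $h\ge0$ and $k\ge1$ are integers. Let $W_1,\dots,W_\ell$ be random symmetric matrices with dependence at most $a$, such that $0\le W_i\le2^hI$ and $EW_i\le KI$. Let $\bar W$ be their average. For every unit vector $x$ and all $R,\mu>0$,*

$$E\,x'T_\mu(\bar W)x\ge\frac1\ell\sum_iE\min(x'W_ix,R)-\frac{4R+6K^2}{\mu}-16aR\Big(1+\frac hk\Big).$$

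The third lemma treats bounded matrices. Write $\lambda^+$ for the positive part of the largest eigenvalue.

**LEMMA 4.4.** *Let $Z_1,\dots,Z_{4^k}$ be centered symmetric $D\times D$ random matrices of operator norm at most one, with dependence at most $a$. Let $\bar Z$ be their average. If $\eta=(2^{-k}+8a)^{1/2}<1$, then*

$$E\lambda^+(\bar Z)\le3\sqrt w,\qquad w=\frac{3+k^{-1}\log D}{\log(1/\eta)}+\frac2k .$$

**PROOF OF LEMMA 4.3.** For positive semidefinite $S$, put $q_S(y)=2y'Sx-y'Sy$ and

$$G_\mu(S)=\max_y\{q_S(y)-\mu|y|^2\}=x'S^2(S+\mu I)^{-1}x .$$

The maximizer is $y_\mu(S)=(S+\mu I)^{-1}Sx$. The function $G_\mu(S)$ is convex in $S$ and nonincreasing in $\mu$, and

$$x'T_\mu(S)x=x'Sx-G_\mu(S)=\min_y\{(x-y)'S(x-y)+\mu|y|^2\}. \tag{4.1}$$

The last expression is monotone in $S$. Replacing $W_i$ by $W_i\min(1,R/x'W_ix)$, we may therefore assume that $x'W_ix\le R$. It then suffices to bound $EG_\mu(\bar W)$ by the two error terms in the lemma.

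The concave function $q_S$ has gradient $2\mu y_\mu(S)$ at $y_\mu(S)$. Hence, for all $y$,

$$q_S(y)\le G_\mu(S)-\mu|y_\mu(S)|^2+2\mu\,y_\mu(S)'y .$$

Average this inequality for two matrices $S$ and $\tilde S$, subtract $\mu|y|^2/2$, and maximize over $y$. This gives

$$G_{\mu/2}\Big(\frac{S+\tilde S}2\Big)\le\frac{G_\mu(S)+G_\mu(\tilde S)}2+\mu\,y_\mu(S)'y_\mu(\tilde S). \tag{4.2}$$

Define

$$F_\lambda(S)=\int_\lambda^\infty G_\mu(S)\frac{d\mu}\mu=x'S\log(I+S/\lambda)\,x\ \ge0 .$$

Integrating (4.2) against $d\mu/\mu$ over $(2\lambda,\infty)$ yields

$$F_\lambda\Big(\frac{S+\tilde S}2\Big)\le\frac{F_{2\lambda}(S)+F_{2\lambda}(\tilde S)}2+\int_{2\lambda}^\infty y_\mu(S)'y_\mu(\tilde S)\,d\mu . \tag{4.3}$$

Now let $S$ and $\tilde S$ be the averages of the two halves of a block. By the spectral theorem,

$$\int_0^\infty|y_\mu(S)|^2d\mu=x'Sx\le R .$$

For a unit vector $z$ we have $|z'y_\mu(S)|\le\mu^{-1}(z'Sz)^{1/2}(x'Sx)^{1/2}$, so that $|Ey_\mu(S)|\le K/\mu$. The same bounds hold for $\tilde S$. Apply Lemma 4.2 to the last term of (4.3), in the space of square integrable vector functions on $(2\lambda,\infty)$. We obtain

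$$F_\lambda^{(j+1)}\le F_{2\lambda}^{(j)}+\frac{K^2}{2\lambda}+8aR . \tag{4.4}$$

We use (4.4) in two ways. First, $F^{(0)}_{2^h\lambda}\le R\log(1+1/\lambda)\le R/\lambda$, because $W_i\le2^hI$. Iterating (4.4) $h$ times therefore gives

$$F_\lambda^{(h)}\le\frac{R+K^2}\lambda+8aRh . \tag{4.5}$$

Second, by the monotonicity and convexity of $G$,

$$F_\lambda^{(j)}-F_{2\lambda}^{(j)}\ge G_{2\lambda}^{(j)}\log2\ge EG_{2\lambda}(\bar W)\log2 .$$

Insert this in (4.4) and sum over $j=h,\dots,h+k-1$. Since $F_\lambda\ge0$,

$$k\,EG_{2\lambda}(\bar W)\log2\le F_\lambda^{(h)}+k\Big(\frac{K^2}{2\lambda}+8aR\Big).$$

With (4.5) and $1/\log2<2$, this gives

$$EG_{2\lambda}(\bar W)\le\frac{2R+3K^2}{\lambda}+16aR\Big(1+\frac hk\Big).$$

Take $\lambda=\mu/2$ and use (4.1). □

**PROOF OF LEMMA 4.4.** We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices. Its use for random matrices goes back to Ahlswede and Winter (2002). Matrices carry the Frobenius inner product, with norm $\|\cdot\|_F$.

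We may assume that $w<1$. Put $\delta=\sqrt w$, $L=\log(1/\eta)$ and $\theta=\delta^{-1}\log(D/\eta^2)$, and define

$$\Psi(S)=\log\operatorname{tr}e^{\theta S},\qquad U(S)=e^{\theta S/2}/\|e^{\theta S/2}\|_F .$$

Let $S$ and $\tilde S$ be the averages of the halves of a block of level $j+1$, where $k\le j<2k$. Set $z=\langle U(S),U(\tilde S)\rangle$. Then $0<z\le1$, and the Golden–Thompson inequality gives

$$\Psi\Big(\frac{S+\tilde S}2\Big)\le\frac{\Psi(S)+\Psi(\tilde S)}2+\log z . \tag{4.6}$$

Let $\mathcal E=\{\lambda^+(S)>2\delta\}$, and let $Q$ be the spectral projection of $S$ for the interval $(\delta,\infty)$. On $\mathcal E$,

$$\|(I-Q)U(S)\|_F^2\le De^{-\theta\delta}=\eta^2 .$$

The nonrandom matrix $C=EU(\tilde S)$ has $\|C\|_F\le1$. So on $\mathcal E$,

$$\langle U(S),C\rangle\le\|QC\|_F+\eta\le\delta^{-1}\|SC\|_F+\eta .$$

Lemma 4.2, applied to the centered matrices $Z_iC$, gives $E\|SC\|_F^2\le2^{-j}+8a\le\eta^2$. Applying it again, to $1_{\mathcal E}U(S)$ and $U(\tilde S)$, gives

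$$E[z;\mathcal E]\le8a+\eta/\delta+\eta\le3\eta/\delta .$$

Since $-\log z\ge0$ and $-\log z\ge L-z/\eta$, it follows that

$$E(-\log z)\ge LP(\mathcal E)-3/\delta .$$

The same argument applies with $S$ and $\tilde S$ interchanged.

Let $\pi_j$ be the mean of $P(\lambda^+(S)>2\delta)$ over the blocks of level $j$. From (4.6),

$$\Psi^{(j)}-\Psi^{(j+1)}\ge L\pi_j-3/\delta .$$

We have $\Psi^{(k)}\le\log D+\theta$. Also $\Psi^{(2k)}\ge\log D$, because $\Psi(\bar Z)\ge\log D+\theta D^{-1}\operatorname{tr}\bar Z$ and $E\bar Z=0$. Summing over $j$ shows that some level satisfies

$$\pi_j\le\frac{\theta/k+3/\delta}{L}=\frac w\delta=\delta .$$

By the convexity of $\lambda^+$, we conclude that $E\lambda^+(\bar Z)\le2\delta+\pi_j\le3\delta$. □

**PROOF OF LEMMA 4.1.** Take $n$ large and put

$$h=\lceil(1-\varepsilon/2)\log_2n\rceil,\qquad k=\lfloor(\varepsilon/10)\log_2n\rfloor,\qquad m=2^k .$$

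Identify $f\in V_n$ with its coordinate vector $x$. Define symmetric matrices $W_i$ by

$$x'W_ix=\int_0^1(f'Y_i)^2\,1(|Y_i|^2\le2^h)\,dt .$$

Whatever the subspace, $0\le W_i\le2^hI$ and $EW_i\le KI$. For $\|f\|=1$,

$$\min(x'W_ix,R)\ge\int_0^1\min\{(f'Y_i)^2,R|f|^2\}\,1(|Y_i|^2\le2^h)\,dt .$$

Moreover $P(|Y_i(t)|^2>2^h)\le pK2^{-h}\le Kn^{-\varepsilon/2}$. Therefore

$$\frac1n\sum_iE\min(x'W_ix,R)\ge\Gamma_R(f)-RKn^{-\varepsilon/2}. \tag{4.7}$$

Divide the indices into groups of $2^hm^4$ consecutive integers, discarding an incomplete last group. The number $N$ of retained indices satisfies $n-N\le2n^{1-\varepsilon/10}$. Split each group into $m$ arithmetic progressions of spacing $m$. Split each progression into $m^2=4^k$ consecutive segments of $2^{h+k}$ terms. By (B5), the matrices along a progression have dependence at most $a(m)$.

For each segment, apply $T_\mu$ to the average of its $W_i$. Let $\bar T$ be the mean of the resulting matrices over all segments. Since $T_\mu(S)\le S$,

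$$\|f\|_n^2\ge(N/n)\,x'\bar Tx .$$

By Lemma 4.3 and (4.7), for every $f\in V_n$ with $\|f\|=1$,

$$\frac Nn\,x'(E\bar T)x\ge\Gamma_R(f)-RKn^{-\varepsilon/2}-R\,\frac{n-N}n-\frac{4R+6K^2}\mu-16Ra(m)\Big(1+\frac hk\Big). \tag{4.8}$$

Next apply Lemma 4.4 within each progression, to the matrices $(ET-T)/\mu$, where $T$ runs through its $4^k$ capped averages. By convexity,

$$E\lambda^+(E\bar T-\bar T)\le3\mu\sqrt{w_n}, \tag{4.9}$$

where $w_n$ is the value of $w$ for $D=n+1$ and $a=a(m)$.

Both $h/k$ and $k^{-1}\log(n+1)$ are bounded, and $a(m)\to0$. Hence $w_n\to0$. With $\mu=w_n^{-1/4}$, the error terms in (4.8) and the right side of (4.9) all tend to zero. □

**PROOF OF THEOREM 2.1.** By (B3), $\Gamma_1(f)\ge\kappa$ when $\|f\|=1$. Lemma 4.1 and Markov's inequality give $P(\Omega_n^c)\le2\delta_n/\kappa$.

Let $v$ be the orthogonal projection of $\alpha$ on $V_n$. Put $g=\alpha-v$ and $c_r=\langle f_r,g\rangle_n$. By (1.1), on $\Omega_n$ the coordinate vector of $\hat\alpha_n-v$ is $A_n^{-1}(c+\xi)$. Also

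$$c'A_n^{-1}c=\sup_{0\ne f\in V_n}\frac{\langle f,g\rangle_n^2}{\|f\|_n^2}\le\|g\|_n^2 . \tag{4.10}$$

Thus, on $\Omega_n$,

$$\|\hat\alpha_n-\alpha\|^2=b_n^2+|A_n^{-1}(c+\xi)|^2\le b_n^2+\frac4\kappa\|g\|_n^2+\frac8{\kappa^2}|\xi|^2 .$$

By (B2), $E\|g\|_n^2\le Kb_n^2$. By (B4), $E|\xi|^2\le\sigma^2D_n/n$. This proves (2.2). □

**PROOF OF PROPOSITION 2.2.** Let $\|f\|=1$. The variables $\int f'Y_i\,dM_i$ are centered and have variance at most $s^2$. In case (a) they are uncorrelated.

In case (b) we use the doubling argument of Ibragimov (1975). Let $v_j$ be the largest $L^2(P)$ norm of a sum of at most $2^j$ consecutive terms, and put $g_j=2^{\lfloor j/3\rfloor}$. After at most $g_j$ middle terms are removed, a sum of at most $2^{j+1}$ terms splits into two sums of at most $2^j$ terms, with correlation at most $\rho(g_j)$. Hence

$$v_{j+1}\le\{2(1+\rho(g_j))\}^{1/2}v_j+sg_j .$$

The series $\sum\rho(g_j)$ and $\sum2^{-j/2}g_j$ converge, so $2^{-j/2}v_j$ is bounded. □

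**PROOF OF THEOREM 2.3.** By (B3), $\|f\|_*^2\ge\kappa\|f\|^2$. By uniform integrability, $\|f\|_*^2-\Gamma_R(f)\to0$ as $R\to\infty$, uniformly in $n$ and in $\|f\|=1$. Apply Lemma 4.1 to $V_n^+=V_n+\operatorname{span}\{\alpha\}$. We obtain constants $e_n\to0$ such that the event

$$\Omega_n'=\{\|f\|_n^2\ge(1-e_n)\|f\|_*^2\ \text{ for all } f\in V_n^+\}$$

has probability at least $1-e_n$.

Now let $v$ be the projection of $\alpha$ on $V_n$ in the norm $\|\cdot\|_*$, and define $g$ and $c$ from it as before. On $\Omega_n'$ the bilinear form

$$Q(f,\tilde f)=\langle f,\tilde f\rangle_n-(1-e_n)E\langle f,\tilde f\rangle_n$$

is positive semidefinite on $V_n^+$. For $f\in V_n$ we have $\langle f,g\rangle_n=Q(f,g)$ and $Q(f,f)\le\|f\|_n^2$. The equality in (4.10) and the Cauchy–Schwarz inequality for $Q$ give $c'A_n^{-1}c\le Q(g,g)$. Furthermore,

$$E[Q(g,g);\Omega_n']\le\{1-(1-e_n)^2\}\|g\|_*^2\le2e_n\|g\|_*^2 .$$

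On $\Omega_n'$ we also have $A_n\ge(1-e_n)EA_n$. Therefore

$$\|\hat\alpha_n-v\|_*\le(1-e_n)^{-1/2}|A_n^{-1/2}(c+\xi)|\le(1-e_n)^{-1}\big\{Q(g,g)^{1/2}+(\xi'(EA_n)^{-1}\xi)^{1/2}\big\}.$$

The theorem follows from Minkowski's inequality and the identity $\|\hat\alpha_n-\alpha\|_*^2=\|g\|_*^2+\|\hat\alpha_n-v\|_*^2$. □

The lower bounds use one more lemma.

**LEMMA 4.5.** *Assume Wiener noise. On the event that $A_n$ is invertible,*

$$P\Big(\|\hat\alpha_n-\alpha\|^2\ge b_n^2+\tfrac12\operatorname{tr}(nA_n)^{-1}\ \Big|\ Y_1,\dots,Y_n\Big)\ge\frac1{12}.$$

*Consequently, a sieve is inconsistent if $P(\lambda_{\min}(nA_n)\le1)\ge\frac12$ for infinitely many $n$.*

**PROOF.** As in the proof of Theorem 2.1, the squared error is $b_n^2+|\zeta|^2$, where $\zeta=A_n^{-1}(c+\xi)$. Given the covariates, $\zeta$ is Gaussian with covariance $(nA_n)^{-1}$. A Gaussian vector with any mean satisfies $E|\zeta|^4\le3(E|\zeta|^2)^2$, so the Paley–Zygmund inequality gives the bound. For the last assertion, note that $\operatorname{tr}(nA_n)^{-1}\ge1/\lambda_{\min}(nA_n)$. □

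**PROOF OF THEOREM 2.4.** (a) By (B2), $E\operatorname{tr}A_n\le KD_n$. So $\operatorname{tr}A_n\le2KD_n$ with probability at least $\frac12$. On this event either $A_n$ is singular or

$$\operatorname{tr}A_n^{-1}\ge D_n^2/\operatorname{tr}A_n\ge D_n/(2K).$$

Now apply Lemma 4.5.

(b) Sufficiency follows from Theorem 2.1, and the necessity of $d_n=o(n)$ follows from (a). Suppose then that (B3) fails, and let $\delta>0$. The set of $t$ for which some unit vector $u$ satisfies $E\min\{(u'Y_1(t))^2,1\}<\delta$ has positive measure. By the Lebesgue differentiation theorem and Fubini's theorem, this set contains a point $t<1$ at which

$$h^{-1}\int_t^{t+h}Y_1Y_1'\,ds\to Y_1(t)Y_1(t)'\quad\text{a.s. as }h\downarrow0 .$$

By bounded convergence, for small $h$ the unit function $g=h^{-1/2}1_{[t,t+h]}$ satisfies

$$E\min\Big\{\int_0^1g^2(u'Y_1)^2ds,\ 1\Big\}<\delta .$$

Choose $n_k\uparrow\infty$ with $d_{n_k}\ge2k$. Let $g_k$ and $u_k$ be obtained in this way with $\delta=1/(2n_k)$. The function $z\mapsto\min(z,1)$ is subadditive on $[0,\infty)$, so

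$$P\big(n_k\|g_ku_k\|_{n_k}^2>1\big)\le n_k\delta=\tfrac12 .$$

Let $(\tilde g_k)$ be dense in $L^2[0,1]$. Orthonormalize $g_1,\tilde g_1,g_2,\tilde g_2,\dots$, omitting linearly dependent terms, and use the resulting complete sequence for all $p$ components. Then $g_ku_k\in V_{n_k}$, and hence $P(\lambda_{\min}(n_kA_{n_k})\le1)\ge\frac12$ for every $k$. By Lemma 4.5, this product sieve is inconsistent. □
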